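\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Limits of online coefficient selection\\ for the interpolation of inverse operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zahm and Nouy precondition a matrix $A(\xi)$ with $m_A$ affine terms by a combination of $m$ precomputed inverses. They leave open whether the best conditioned combination can be found efficiently for many values of $\xi$. We prove worst-case lower bounds for every deterministic online stage that stores $S$ numbers and performs $S$ operations, after unrestricted offline work. We assume $S\ge mm_A$ and $\min(m,m_A)\ge C\ln^3S$, and we let the size of the matrices grow. First, there are nonsymmetric families on a finite parameter set for which some combination $P$ always satisfies $\|I-PA(\xi)\|\le C\ln S/\sqrt{mm_A}$, while the combination selected online gives an arbitrarily large condition number at some $\xi$. Second, there are diffusion problems whose best combinations give condition number at most $3$, while the online stage cannot guarantee less than $\sqrt{mm_A}/(C\ln^{9/2}S)$, even with $S$ stored matrices of its own choice. Conversely, an optimally weighted Frobenius projection has polynomial online cost and is quasi-optimal in the operator norm with constant $\sqrt{mm_A}$. It also yields a rectangular preconditioner whose condition number is within the same factor of the optimum. The first bound is thus sharp up to a logarithm, and the second is sharp up to logarithms when rectangular preconditioners are admitted.
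\end{abstract}

\section{Introduction}

We consider a family of linear systems
\begin{equation}\label{eq:affine}
A(\xi)u(\xi)=b(\xi),\qquad A(\xi)=\sum_{k=1}^{m_A}\Phi_k(\xi)A_k\in\R^{n\times n},\qquad \xi\in\Xi,
\end{equation}
with $A(\xi)$ invertible. Model order reduction treats such a family in two stages. An expensive offline stage produces a small amount of data, from which an online stage handles each $\xi$ at a cost independent of $n$. The reliability of the online stage deteriorates with the condition number of $A(\xi)$, so one needs preconditioners that fit this division of work.

Zahm and Nouy \cite{ZN} compute the inverses $P_i=A(\xi_i)^{-1}$ at $m$ interpolation points and select, for each $\xi$, a preconditioner in $Y_m=\spn\{P_1,\dots,P_m\}$. What this space can offer is measured by
\[
\rho^*(\xi)=\min_{P\in Y_m}\|I-PA(\xi)\|,\qquad \kappa^*(\xi)=\inf_{P\in Y_m}\kappa(PA(\xi)),
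\]
where $\|\cdot\|$ is the Euclidean operator norm and $\kappa$ is the associated condition number. In their introduction they name the minimization of $\kappa$ (see also \cite{MY}) as the natural criterion, and its efficient solution for many $\xi$ as an open challenge. They minimize instead $\|(I-PA(\xi))V\|_F$, where $V$ is chosen so as to approximate the Frobenius norm. This can be done online, but comparing the two norms only gives a residual of order $\sqrt n\,\rho^*(\xi)$.

Balabanov, Nouy and Pasco \cite{BNP} improve the sketching and point out this factor $\sqrt n$. They avoid it by measuring the preconditioner on reduced subspaces only. A sketched Frobenius residual is also used in \cite{DG} to choose among finitely many preconditioners, and the placement of preconditioners in the parameter set is studied in \cite{HS}. The closest lower bounds that we know of concern other tasks: the memory needed to approximate the \emph{value} of an $\ell_p$ norm on a subspace \cite{LWW,WY}, and the number of matrix-vector products needed for structured approximation in the Frobenius norm \cite{Amsel}.

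In this paper we show that the price of selecting the coefficients online is $\sqrt{mm_A}$, up to logarithms. Let $S$ bound both the storage and the operation count of a deterministic online stage.

(i) For a suitable $V$, the projection of \cite{ZN} has residual at most $\sqrt{mm_A}\,\rho^*(\xi)$, whatever $n$ is. Its normal matrix also defines a rectangular preconditioner, suitable for residual norms, with condition number at most $\sqrt{mm_A}\,\kappa^*(\xi)$. Here $S$ is polynomial in $m$ and $m_A$.

(ii) Suppose that $S\ge mm_A$ and $\min(m,m_A)\ge C\ln S$. Then no online stage that selects from $Y_m$ can guarantee a condition number bounded independently of $n$, even if $\rho^*\le C\ln S/\sqrt{mm_A}$ on all of $\Xi$. The examples are nonsymmetric and $\Xi$ is finite. In the worst case, the challenge of \cite{ZN} therefore has no approximate solution of polynomial online cost.

(iii) Suppose that $S\ge mm_A$ and $\min(m,m_A)\ge C\ln^3S$, and let the method replace the $P_i$ by any $S$ matrices, square or rectangular. There are one-dimensional diffusion problems, with $\Xi$ a cube and $\kappa^*\le3$ everywhere, on which its condition number still reaches $\sqrt{mm_A}/(C\ln^{9/2}S)$.

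Statement (i) is an application of optimal design theory \cite{KW,Fedorov}. The main results are (ii) and (iii). As in \cite{LWW}, their proofs hide information behind nearly orthogonal vectors. A single family of such vectors gives only one of the factors $\sqrt m$ and $\sqrt{m_A}$. We couple two families, one carried by the affine terms and one by actual inverses of $A$, so that the factors multiply. For (iii) we also use Sherstov's pattern matrix method \cite{Sherstov}.

Section \ref{sec:upper} defines the online model and proves (i). Section \ref{sec:tools} collects two tools. Sections \ref{sec:span} and \ref{sec:free} prove (ii) and (iii).

\section{Online selection using a weighted Frobenius projection}\label{sec:upper}

In this section we specify what an online stage may do, and we establish the upper bounds. Throughout, $C$ is a sufficiently large absolute constant that may change between occurrences. For a square or rectangular matrix $B$, $\kappa(B)$ is the ratio of the maximum to the minimum of $\|Bv\|$ over unit vectors, with $\kappa(B)=\infty$ if $B$ is not injective. For square $B$,
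\begin{equation}\label{eq:rhokappa}
\|I-B\|\le\rho<1\quad\Longrightarrow\quad\kappa(B)\le(1+\rho)/(1-\rho).
\end{equation}

\subsection{Online rules}

\begin{definition}
An \emph{online rule of cost $S$} is a map $(\pi,\xi)\mapsto\Lambda(\pi,\xi)$ on $\R^S\times\Xi$, with at most $S$ real components, such that for each $\xi$ the map $\Lambda(\cdot,\xi)$ is computed by a computation tree of depth at most $S$. A step is an operation $+,-,\times,\div$ or a three-way sign test. Operands and outputs are entries of $\pi$, earlier results or real constants. A division tests the sign of its divisor and returns $0$ if it vanishes.
\end{definition}

The vector $\pi$ is the output of the offline stage. It may depend on $A_1,\dots,A_{m_A}$ in any way, including through random choices. The tree may depend on $\xi$ in any way, so evaluating the $\Phi_k$ is free. A memory of $S$ bits followed by an arbitrary decoder is a special case, because the tree can test all the bits and then output constants.

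\begin{definition}
A \emph{test class of type $(m,m_A)$} consists of a set $\Xi$, at most $m_A$ functions $\Phi_k$, at most $m$ interpolation points $\xi_i\in\Xi$, and finitely many tuples $(A_k)_k$ of $n\times n$ matrices, called its \emph{members}. For each member, $A(\xi)$ is required to be invertible on $\Xi$.
\end{definition}

In the lower bounds the rule may be designed with full knowledge of the class. It learns which member it faces only through $\pi$.

\subsection{Choice of the semi-norm by optimal design}

Let $\mathcal M=\spn\{P_iA_k\}_{i,k}$ and $L=\dim\mathcal M\le mm_A$. This space contains $Y_mA(\xi)$ for every $\xi$, and in particular $I=P_1A(\xi_1)$. The next proposition is the multiresponse Kiefer--Wolfowitz theorem \cite{KW,Fedorov}, combined with a standard rank reduction \cite{Pataki}. We include the short proof.

\begin{proposition}\label{prop:design}
There is $V\in\R^{n\times K}$, with $K\le L$ and $\|V\|_F=1$, such that $\langle BV,B'V\rangle_F$ is an inner product on $\mathcal M$ and every orthonormal family $(B_a)$ in $\mathcal M$ satisfies
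\begin{equation}\label{eq:design}
\sum_a\|B_av\|^2\le L\|v\|^2,\qquad v\in\R^n.
\end{equation}
In particular, $\|BV\|_F\le\|B\|\le\sqrt L\,\|BV\|_F$ for all $B\in\mathcal M$.
\end{proposition}

\begin{proof}
Given a basis $B_1,\dots,B_L$ of $\mathcal M$ and a symmetric matrix $X$, let $G(X)_{ab}=\tr(B_aXB_b^T)$. Among the positive semidefinite matrices of trace one that maximize $\det G$, take $X$ of least rank $K$, and write $X=VV^T$. The maximum is positive, since $\det G(I/n)>0$. The maximizers do not depend on the basis, so we may take any orthonormal basis and have $G(X)=I$. For a unit vector $v$, the derivative of $\ln\det G((1-t)X+tvv^T)$ at $t=0$ equals $\sum_a\|B_av\|^2-L$ and is nonpositive. This gives \eqref{eq:design}.

If $K>L$, a dimension count gives a symmetric $X'\ne0$ with range in that of $X$ and with $G(X')=0$. Since $I\in\mathcal M$, we have $\tr X'=0$. Then $X+tX'$ is a maximizer of smaller rank for some $t>0$, which is a contradiction.
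\end{proof}

After discarding redundant inverses, we may assume that the $P_i$ are linearly independent. With this $V$, let $P_m(\xi)$ minimize $\|(I-PA(\xi))V\|_F$ over $Y_m$. The normal matrix
\[
M^V_{ij}(\xi)=\langle P_iA(\xi)V,P_jA(\xi)V\rangle_F
\]
is positive definite. Write $M^V(\xi)^{-1}=G^TG$ with $G$ square, and set $Q_a=\sum_iG_{ai}P_i$. Let $\widehat P(\xi)\in\R^{mn\times n}$ be the matrix obtained by stacking the $Q_a$. Then
\begin{equation}\label{eq:stack}
\widehat P(\xi)^T\widehat P(\xi)=\sum_{i,j}\big(M^V(\xi)^{-1}\big)_{ij}\,P_i^TP_j .
\end{equation}
This product is all that is needed to evaluate a preconditioned residual norm $\|\widehat P(\xi)r\|$.

\begin{theorem}\label{thm:upper}
For every family \eqref{eq:affine}, all interpolation points and all $\xi\in\Xi$,
\[
\|I-P_m(\xi)A(\xi)\|\le\sqrt{mm_A}\,\rho^*(\xi),\qquad
\kappa(\widehat P(\xi)A(\xi))\le\sqrt{mm_A}\,\kappa^*(\xi).
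\]
The coefficients of $P_m(\xi)$ and those in \eqref{eq:stack} are given by online rules of cost $S_0=O(m^2m_A^2+m^3)$ that depend only on $m$ and the $\Phi_k$.
\end{theorem}

\begin{proof}
We omit $\xi$. For any $P\in Y_m$,
\[
\|I-P_mA\|\le\sqrt L\,\|(I-P_mA)V\|_F\le\sqrt L\,\|(I-PA)V\|_F\le\sqrt L\,\|I-PA\|.
\]
The matrices $Q_aA$ form an orthonormal basis of $Y_mA$, so $\|\widehat PA\|\le\sqrt L$ by \eqref{eq:design}. Any $P\in Y_m$ satisfies $PA=\sum_a\gamma_aQ_aA$ with $\|\gamma\|=\|PAV\|_F\le\|PA\|$. The Cauchy--Schwarz inequality gives $\|PAv\|\le\|PA\|\,\|\widehat PAv\|$, and hence $\|\widehat PAv\|\ge\|v\|/\kappa(PA)$. This proves the second bound.

The rules store the numbers $\langle P_iA_kV,P_jA_lV\rangle_F$ and $\langle P_iA_kV,V\rangle_F$, assemble the normal equations and apply Gaussian elimination.
\end{proof}

\begin{remark}
Finding $V$ is an offline optimization problem over $n\times n$ matrices, and we make no claim about its cost. The purpose of Theorem \ref{thm:upper} is to show that the lower bounds below are sharp in the model where they are proved.
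\end{remark}

\section{Sign patterns and nearly orthogonal vectors}\label{sec:tools}

We first bound the number of different behaviors of an online rule, following Goldberg and Jerrum \cite{GJ}. We use this consequence of Warren's theorem \cite{Warren,GJ}: $R$ polynomials of degree at most $\Delta\ge1$ in $S$ real variables take at most $(8e\Delta R)^S$ sign vectors in $\{-1,0,1\}^R$.

\begin{lemma}\label{lem:count}
Let $\Lambda$ have cost $S$, let $Z\subset\Xi$ be finite and nonempty, and let $f_1,\dots,f_R$ be polynomials of degree at most $\Delta\ge1$ in the numbers $\Lambda_i(\pi,\xi)$, $\xi\in Z$. As $\pi$ ranges over $\R^S$, they take at most $\exp\big(CS(S+\ln(R\Delta|Z|))\big)$ sign vectors.
\end{lemma}

\begin{proof}
The value at a node of a tree is a quotient of two polynomials in $\pi$ of degree at most $2^S$, whose denominator is nonzero when the node is reached. Each tree has at most $3^S$ tests. The paths followed for all $\xi\in Z$ are therefore determined by the signs of at most $3^S|Z|$ polynomials of degree at most $2^{S+1}$. Fix these paths, and multiply each $f_j$ by the $2\Delta$-th power of the product of the denominators of all outputs. This gives $R$ polynomials in $\pi$, with the same signs and of degree at most $3\Delta S|Z|2^S$. Apply Warren's bound to both families and multiply the results.
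\end{proof}

The second tool is a set of standard probabilistic constructions. For $T\subset\{1,\dots,p\}$ and $x\in\R^p$, we write $\chi_T(x)=\prod_{a\in T}x_a$. Part (c) below states the existence of small-bias sets \cite{NN}.

\begin{lemma}\label{lem:codes}
Let $N\ge2$, $p\ge17\ln N$ and $r\ge1$ be integers, and set $\mu_r=5\sqrt{p/r}$.
\begin{itemize}
\item[(a)] There are $c_1,\dots,c_N\in\{\pm1\}^p$ with $|c_j\cdot c_l|\le p/2$ for $j\ne l$.
\item[(b)] Given such vectors, there are $i_1,\dots,i_{r-1}\in\{1,\dots,p\}$ such that
\[
\psi(x)=(1,\;x_{i_1},\;x_{i_1}x_{i_2},\;\dots,\;x_{i_1}\cdots x_{i_{r-1}})\in\R^r
\]
satisfies $|\psi(c_j)\cdot\psi(c_l)|\le r\mu_r$ for $j\ne l$.
\item[(c)] There are sets $T_1,\dots,T_r$ with $|\sum_t\chi_{T_t}(x)\chi_{T_t}(x')|\le r\mu_r$ for all distinct $x,x'\in\{\pm1\}^p$.
\end{itemize}
\end{lemma}

\begin{proof}
In each part we choose the objects independently and uniformly at random. In (a), a given pair fails with probability at most $2e^{-p/8}$ by Hoeffding's inequality, and $N^2e^{-p/8}<1$. In (c), the sum depends only on the entrywise product of $x$ and $x'$, so the total failure probability is at most $2^{p+1}e^{-25p/2}<1$.

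For (b), fix $j\ne l$. Let $\theta=c_j\cdot c_l/p$, and let $X_t$ be the product of the $t$-th entries of $\psi(c_j)$ and $\psi(c_l)$. The sum
\[
\sum_{t<r}(X_{t+1}-\theta X_t)=(1-\theta)\sum_{t\le r}X_t-X_1+\theta X_r
\]
has martingale increments, each confined to an interval of length $2$ given the past. By the Azuma--Hoeffding inequality, its modulus exceeds $\sqrt{rp}$ with probability at most $2e^{-p/2}$. Otherwise $|\sum_tX_t|\le2\sqrt{rp}+3\le r\mu_r$. A union bound over the pairs concludes the proof.
\end{proof}

\section{A lower bound for combinations of inverse operators}\label{sec:span}

In this section the online rule supplies the coefficients of an element of $Y_m$. This covers the unconstrained and constrained projections of \cite{ZN} whenever they are evaluated at cost $S$, for any matrix $V$.

\begin{theorem}\label{thm:span}
Let $m,m_A,S,\Gamma\ge3$ be integers with $S\ge mm_A$ and $\min(m,m_A)\ge C\ln S$. There is a test class of type $(m,m_A)$, with $\Xi$ finite and $n\le C\Gamma S^2(m+m_A)$, that has the following properties.
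\begin{itemize}
\item[(i)] Every member satisfies $\rho^*(\xi)\le C\ln S/\sqrt{mm_A}$ for all $\xi\in\Xi$.
\item[(ii)] For every online rule $\Lambda$ of cost $S$, there is a member such that
\[
\max_{\xi\in\Xi}\ \kappa\Big(\sum_i\Lambda_i(\pi,\xi)P_iA(\xi)\Big)\ge\Gamma\qquad\text{for all }\pi\in\R^S.
\]
\end{itemize}
\end{theorem}

The members will be indexed by $\sigma\in\{\pm1\}^N$. At the $j$-th parameter value, every well conditioned combination will reveal $\sigma_j$. The correct combination will disturb the blocks attached to the other signs only through a product of two small inner products.

\subsection{Construction of the matrices}

Take $N=C_0S^2$, with $C_0$ a large absolute integer, and set $p=\lceil17\ln N\rceil$, $r=\lfloor m/4\rfloor$ and $r'=\lfloor m_A/2\rfloor$. Lemma \ref{lem:codes} provides $c_1,\dots,c_N$ and two maps $\psi$ and $\varphi$ as in (b), of lengths $r$ and $r'$. We write $\psi^j=\psi(c_j)$ and $\varphi^j=\varphi(c_j)$. With $\delta=(mm_A)^{-1/2}$, let
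\[
D=\diag(1,\delta,\dots,\delta^{r-1}),\qquad B(x)=I-\delta\sum_{t<r}x_{i_t}e_{t+1}e_t^T ,
\]
and define $D'$ and $B'(x)$ from $\varphi$ in the same way. Encoding products by a triangular affine matrix is a familiar device from algebraic complexity \cite{Valiant}. For $x\in\{\pm1\}^p$ we have
\begin{equation}\label{eq:chain}
B(x)D\psi(x)=e_1,\quad B'(x)D'\varphi(x)=e_1,\quad\|B(x)-I\|\le\delta,\quad\|B'(x)-I\|\le\delta.
\end{equation}
Set $\alpha=\delta/\sqrt{2r}$, $\beta=\alpha/(6\Gamma)$ and
\[
b_j(x)=\frac{\varphi^j\cdot\varphi(x)}{r'},\qquad
\ell_j=\frac1r\begin{pmatrix}D^{-1}\psi^j\\-\sigma_j\psi^j\end{pmatrix},\qquad
F_j=\frac{\ell_j(\varphi^j)^T(D')^{-1}}{\beta\Theta r'} .
\]
Here $\Theta\ge8\Gamma\delta^{1-r}$ is fixed so large that $\|F_j\|\le\delta/2$ for all $j$ and $\sigma$.

All matrices are block diagonal. There is one \emph{control block}, partitioned into sizes $1,r,r$. For each $j\le N$ and each $s\in\Gamma^{-1}\mathbb Z\cap[-2,2]$, there is a \emph{test block} $(j,s)$, partitioned into sizes $1,2r,r'$. The bound on $n$ follows. For $x\in\{c_1,\dots,c_N\}$, the control and test blocks of $A(x)$ are
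\[
\begin{pmatrix}1&-\Theta e_1^T&0\\0&B(x)^T&0\\0&0&I\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&0&0\\\beta^{-1}s\,b_j(x)\ell_j&I&0\\\Theta D'\varphi(x)&0&I\end{pmatrix}.
\]
They are unit triangular, so $A(x)$ is invertible.

We need two auxiliary families. For $x\in\R^p$, let $Q(x)$ have the identity as its control block, and the test blocks
\[
\begin{pmatrix}1&0&0\\0&I&-sF_j\\-\Theta e_1&0&B'(x)\end{pmatrix}.
\]
It is affine in $x$ and has determinant one. For $w=(y,z)\in\R^r\times\R^r$, let $H(w)$ vanish outside the first row of each block. That row is $(0,\Theta y^T,\alpha z^T)$ in the control block and $(0,\beta w^T,0)$ in every test block.

\subsection{Construction of the interpolation points}

\begin{lemma}\label{lem:points}
One can add at most $m$ interpolation points to $\{c_1,\dots,c_N\}$ and extend $A$ to them, so that the members $\sigma\in\{\pm1\}^N$ form a test class of type $(m,m_A)$ with the following properties.
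\begin{itemize}
\item[(a)] $Y_m$ contains all the matrices $Q(x)$ and $H(w)$.
\item[(b)] In each block, the first row of $\sum_i\lambda_iP_i$ equals that of $w_0I+H(w)$, where $(w_0,w)$ is a linear function of $\lambda$ that does not depend on $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Add $p+1$ points at which $A$ equals $Q(x)^{-1}$, for $x\in\{0,e_1,\dots,e_p\}$. The corresponding inverses span all $Q(x)$, and in each block their first row is that of $I$.

In every block, the first index is followed by two groups of $r$ indices. Let $J$ act as the shift $J_0=\sum_{t<r}e_te_{t+1}^T$ on each of these groups, and as zero elsewhere. Then $JH(w)=0$, $H(w)^2=0$ and $H(y,z)J=H(J_0^Ty,J_0^Tz)$. Consequently
\[
(I-tJ-H(w))^{-1}=(I-tJ)^{-1}+H(w)(I-tJ)^{-1}.
\]
Add $3r$ points at which $A=I-tJ-H(w)$, for $t=1,\dots,r$ and $w\in\{0,(e_1,0),(0,e_1)\}$. The last term above is then $0$, $H(v_t,0)$ or $H(0,v_t)$, where $v_t=(1,t,\dots,t^{r-1})$. The vectors $v_t$ span $\R^r$, so differences of these inverses span all $H(w)$. In each block, the first row of $(I-tJ)^{-1}$ is that of $I$. This proves (a) and (b).

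On $\{c_1,\dots,c_N\}$, the matrix $A(x)$ is a combination of fixed matrices whose coefficients are $1$, the entries of $x$ and the entries of $\varphi(x)$. The first $p+1$ added points need one affine term each. The other added points need the four terms $I$, $J$, $H(e_1,0)$ and $H(0,e_1)$. Extend every coefficient function by zero to the remaining points. These functions do not depend on $\sigma$. Since $p=O(\ln S)$, the hypothesis of Theorem \ref{thm:span} gives $r'+2p+6\le m_A$ terms and $3r+p+1\le m$ points.
\end{proof}

\subsection{Proof of Theorem \ref{thm:span}}

Let $P\in Y_m$, and let $w_0$ and $w=(y,z)$ be as in Lemma \ref{lem:points}(b). By \eqref{eq:chain}, the first rows of $PA(c_j)$ in the control block and in the test block $(l,s)$ are
\begin{equation}\label{eq:rows}
\Big(w_0,\ \Theta\big[B(c_j)(y-w_0D\psi^j)\big]^T,\ \alpha z^T\Big)
\quad\text{and}\quad
\Big(w_0+s\,b_l(c_j)\,\ell_l\cdot w,\ \beta w^T,\ 0\Big).
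\end{equation}

\emph{Proof of (i).} At the interpolation points, $\rho^*=0$. At $c_j$, take $P=Q(c_j)+H(w)$ with $w=(D\psi^j,\sigma_j\psi^j)$. By \eqref{eq:chain} and the definition of $F_l$, the blocks of $PA(c_j)-I$ are
\[
\begin{pmatrix}0&0&\alpha z^T\\0&B(c_j)^T-I&0\\0&0&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}s\,b_l(c_j)\,\ell_l\cdot w&\beta w^T&0\\0&0&-sF_l\\0&0&B'(c_j)-I\end{pmatrix}.
\]
We have $\ell_l\cdot w=(1-\sigma_l\sigma_j)\,\psi^l\cdot\psi^j/r$. The upper left entry of a test block therefore vanishes for $l=j$, and has modulus at most $4\mu_r\mu_{r'}$ for $l\ne j$. Each other submatrix displayed has norm at most $\delta$. Hence
\[
\rho^*(c_j)\le\frac{100p}{\sqrt{rr'}}+3\delta\le\frac{C\ln S}{\sqrt{mm_A}} .
\]

\emph{Proof of (ii).} We claim that every $P\in Y_m$ satisfies
\begin{equation}\label{eq:claim}
\sigma_j\,w_0\,(\psi^j\cdot z)\le0\quad\Longrightarrow\quad\kappa(PA(c_j))\ge\Gamma .
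\end{equation}
We may assume that $P\ne0$ and $\|PA(c_j)\|=1$. The rows \eqref{eq:rows} then have norm at most one. The first of them gives
\[
|w_0|\le1,\qquad\|y-w_0D\psi^j\|\le2/\Theta,\qquad\|z\|\le1/\alpha.
\]
Thus $\|w\|\le\sqrt r+1+1/\alpha\le3/\alpha$, and so $\beta\|w\|\le1/(2\Gamma)$. Moreover, the number $h=\ell_j\cdot w$ satisfies
\begin{equation}\label{eq:h}
\big|h-w_0+\sigma_j\,\psi^j\cdot z/r\big|\le2\delta^{1-r}/\Theta\le1/(4\Gamma).
\end{equation}
Since $b_j(c_j)=1$, the blocks $(j,\pm1)$ give $|w_0\pm h|\le1$, and so $|h|\le1$.

The least singular value of a square matrix is at most the norm of any of its rows. It therefore suffices to find a grid point $s$ with $|w_0+sh|\le1/(2\Gamma)$. If $|w_0|\le1/(2\Gamma)$, take $s=0$. Otherwise, \eqref{eq:h} and the sign condition in \eqref{eq:claim} give $|h|\ge|w_0|-1/(4\Gamma)\ge|w_0|/2$. Then $-w_0/h$ lies in $[-2,2]$, and the nearest grid point satisfies $|w_0+sh|\le|h|/(2\Gamma)$. This proves \eqref{eq:claim}.

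The quantity $w_0(\psi^j\cdot z)$ is a quadratic polynomial $f_j(\lambda)$ that does not depend on $\sigma$. Suppose that, for the member $\sigma$, some $\pi$ gives a condition number below $\Gamma$ at every $c_j$. By \eqref{eq:claim}, $\sigma$ is then the sign vector of $\big(f_j(\Lambda(\pi,c_j))\big)_{j\le N}$. By Lemma \ref{lem:count}, there are at most $\exp(CS(S+\ln(2N^2)))$ such vectors. This is less than $2^N$ when $C_0$ is large, so some member admits no such $\pi$. \qed

\subsection{Comparison and comments}

Assume that $S\ge S_0$ and that the hypotheses of Theorem \ref{thm:span} hold. By \eqref{eq:rhokappa}, a condition number of at least $3$ forces a residual of at least $1/2$. The best constant $q$ for which rules of cost $S$ guarantee $\|I-PA(\xi)\|\le q\,\rho^*(\xi)$ for all families therefore satisfies
\[
\frac{\sqrt{mm_A}}{C\ln S}\le q\le\sqrt{mm_A}.
\]
Up to the logarithm, a quadratic criterion of the form used in \cite{ZN} is optimal among all online rules.

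For the condition number there is a threshold. If $\rho^*\le1/(2\sqrt{mm_A})$, the weighted projection gives $\kappa\le3$. If one knows only that $\rho^*\le C\ln S/\sqrt{mm_A}$, no bound independent of $n$ is possible, since $\Gamma$ is arbitrary.

Finally, fix $\varepsilon\in(0,1)$ and let $m=m_A$ be large. The theorem applies with $S=\lfloor e^{\varepsilon m/C}\rfloor$. Hence any bound on $\kappa$ that holds for all $n$ and all families with $\rho^*\le\varepsilon$ requires an online cost exponential in $m$.

\section{A lower bound for arbitrary stored matrices}\label{sec:free}

The matrices of Section \ref{sec:span} are nonsymmetric and badly scaled, and the rule was confined to $Y_m$. In this section we remove these restrictions. We consider all preconditioners $P(\xi)$, with any number of rows, that satisfy
\begin{equation}\label{eq:gram}
P(\xi)^TP(\xi)=\sum_i\Lambda_i(\pi,\xi)\,W_i ,
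\end{equation}
where the offline stage chooses the matrices $W_i\in\R^{n\times n}$ freely. Their storage is not counted. This includes \eqref{eq:stack}. It also includes every $P(\xi)=\sum_i\Lambda_i(\pi,\xi)Q_i$ with arbitrary matrices $Q_i$, after replacing $S$ by $2S^2$, which changes $\ln S$ by a constant factor. By Theorem \ref{thm:upper} the loss can no longer be unbounded. We show that the factor $\sqrt{mm_A}$ remains.

\begin{theorem}\label{thm:free}
Let $0<\varepsilon\le1/2$, and let $m,m_A,S\ge3$ be integers with $S\ge mm_A$ and $\min(m,m_A)\ge C\varepsilon^{-2}\ln^3S$. There is a test class of type $(m,m_A)$, with $\Xi=[-1,1]^d$, $d\le C\ln^2S$, $n\le CS^2$ and multilinear monomials $\Phi_k$, that has the following properties.
\begin{itemize}
\item[(i)] For every member and every $\xi\in\Xi$, the matrix $A(\xi)$ is diagonal and positive definite, and $\rho^*(\xi)\le\varepsilon$.
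\item[(ii)] For every online rule $\Lambda$ of cost $S$, there is a member such that, for all $\pi$, all $W_i$ and all $P(\xi)$ satisfying \eqref{eq:gram},
\[
\sup_{\xi\in\Xi}\kappa(P(\xi)A(\xi))\ge\frac{\varepsilon^2\sqrt{mm_A}}{C\ln^{9/2}S}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
These are stiffness matrices of $-(au')'=f$ on $(0,1)$, with $u(0)=0$ and a natural boundary condition at $1$. Let $a$ equal $A(\xi)_{jj}$ on the $j$-th cell of a mesh. Use the piecewise linear basis functions whose derivatives are the $L^2$-normalized indicators of the cells. The stiffness matrix is then $A(\xi)$, and the Euclidean norm is the $H^1$ semi-norm.
\end{remark}

\subsection{An estimate for one diagonal entry}

Let $k\ge1$ be an integer, $q=k^2$ and $\Gamma\ge1$. We write $z\in[-1,1]^{2q}$ as $(z_1,\dots,z_q)$ with $z_i\in\R^2$. For $v\in\mathcal V=\{\pm e_1,\pm e_2\}^q$, define
\[
g_v(z)=\frac1\Gamma+\frac1{2q}\sum_{i=1}^q(1-v_i\cdot z_i)\ \in[1/\Gamma,2].
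\]
We equip $\mathcal Z=\{\pm1\}^{2q}$ with the uniform probability measure and set $E_v=\{z\in\mathcal Z:g_v(z)=1/\Gamma\}$. The orthogonal projection onto a subspace $F$ of $L^2(\mathcal Z)$ is denoted by $\Pi_F$.

The next lemma says that, for most $v$, a small space of functions cannot follow the peak of $g_v^{-2}$ on $E_v$. Part (a) is Sherstov's pattern matrix computation \cite{Sherstov}. The idea of a dual measure supported on square Hamming weights appears in \cite{Spalek}.

\begin{lemma}\label{lem:pattern}
There are functions $\omega_v\in L^2(\mathcal Z)$, $v\in\mathcal V$, such that the following holds for every subspace $F$ of dimension at most $S$.
\begin{itemize}
\item[(a)] The mean of $\|\Pi_F\omega_v\|^2$ over $v\in\mathcal V$ is at most $S(2k+1)^22^{-k}$.
\item[(b)] If $\|\Pi_F\omega_v\|\le\Gamma^{-2}$, then every $f\in F$ with $0\le fg_v^2\le1$ has mean at most $4k^4$ on $E_v$.
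\end{itemize}
\end{lemma}

\begin{proof}
Let $U_h$ be the uniform distribution on the vectors of $\{\pm1\}^q$ with exactly $h$ negative entries. The signed measure
\[
\nu=\binom{2k}{k}^{-1}\sum_{t=-k}^k(-1)^t\binom{2k}{k+t}U_{t^2}
\]
has total variation at most $2k+1$. Put $\nu_T=\int\chi_T\,d\nu$. Under $U_h$, the probability that $s$ given entries are all negative is a polynomial in $h$ of degree $s$. Hence $\int\chi_T\,dU_{t^2}$ is a polynomial in $t$ of degree at most $2|T|$. For $|T|<k$ its finite difference of order $2k$ vanishes, and so $\nu_T=0$.

With $u(v,z)=(v_i\cdot z_i)_{i\le q}$, define
\[
\omega_v(z)=2^q\,\nu(\{u(v,z)\})=\sum_{|T|\ge k}\nu_T\,\chi_T(u(v,z)).
\]

(a) Write $v_i=s_ie_{\tau_i}$ with $s_i=\pm1$, and let $\hat f$ denote the Fourier--Walsh coefficients of $f\in L^2(\mathcal Z)$. Then
\[
\langle f,\omega_v\rangle=\sum_{|T|\ge k}\nu_T\,\chi_T(s)\,\hat f\big(\{(i,\tau_i):i\in T\}\big).
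\]
Averaging the square over $s$ removes the cross terms. A given set of coordinates arises from at most one $T$, and it does so with probability $2^{-|T|}\le2^{-k}$ over $\tau$. By Parseval's identity, the mean of $\langle f,\omega_v\rangle^2$ is at most $(2k+1)^22^{-k}\|f\|^2$. Now sum over an orthonormal basis of $F$.

(b) Since $0\le f\le\Gamma^2$, we have $|\langle f,\omega_v\rangle|=|\langle f,\Pi_F\omega_v\rangle|\le1$. The vector $u(v,z)$ is uniformly distributed, so $\langle f,\omega_v\rangle$ is the integral against $\nu$ of the conditional mean of $f$ given $u(v,z)$. The term $t=0$ is the mean of $f$ on $E_v$. When $u(v,z)$ has $t^2>0$ negative entries, we have $g_v\ge t^2/k^2$ and hence $f\le k^4/t^4$. The mean on $E_v$ is thus at most $1+2k^4\sum_{t\ge1}t^{-4}\le4k^4$.
\end{proof}

\subsection{Construction of the diffusion coefficient}

Let $k=O(\ln S)$ be the least positive integer with $2^k\ge2^8S^5(2k+1)^2$, and let $q=k^2$. Take $N=C_0S^2$, with $C_0$ a large absolute integer, and set
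\[
n=2N,\qquad p=\lceil17\ln n\rceil,\qquad r=\Big\lfloor\frac m{p+1}\Big\rfloor,\qquad r'=\Big\lfloor\frac{m_A}{8q+4}\Big\rfloor .
\]
Lemma \ref{lem:codes} provides $c_1,\dots,c_n$ as in (a), and two families $(T_t)_{t\le r}$ and $(T'_t)_{t\le r'}$ as in (c). We have
\[
\mu:=\mu_r=O(\ln S/\sqrt m),\qquad\mu':=\mu_{r'}=O(\ln^{3/2}S/\sqrt{m_A}),
\]
and the hypothesis makes both at most $\varepsilon/32$. Define
\[
\eta=\frac{10\mu'}{\varepsilon},\qquad\Gamma=\frac{\varepsilon}{32\eta\mu}=\frac{\varepsilon^2\sqrt{rr'}}{8000\,p},\qquad\delta=\min\Big(\mu',\frac1{2\Gamma}\Big).
\]
Then
\begin{equation}\label{eq:Gamma}
1\le1/\eta\le\Gamma\le S,\qquad\Gamma\ge\frac{\varepsilon^2\sqrt{mm_A}}{C\ln^{5/2}S}.
\end{equation}

The parameter is $\xi=(x,z,x',z',\zeta)$, with $x,x',\zeta\in[-1,1]^p$ and $z,z'\in[-1,1]^{2q}$. The members are indexed by $(v^1,\dots,v^n)\in\mathcal V^n$. We set $A(\xi)=\diag(a_j(\xi))$, where for $j\le N$
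\[
a_j(\xi)=b_j(x)\,g_{v^j}(z)+\big(1-b_j(x)\big)\eta+\frac\delta p\,c_j\cdot\zeta,\qquad
b_j(x)=\frac1{r'}\sum_t\chi_{T'_t}(c_j)\chi_{T'_t}(x).
\]
For $j>N$ we use the same formula with $(x',z')$ in place of $(x,z)$. Altogether this involves at most $2r'(2q+1)+p+1\le m_A$ multilinear monomials.

The interpolation points have $x,z,x',z'$ equal to zero and $\zeta=\frac i{p+1}\mathbf 1_{T_t}$, for $1\le i\le p+1$ and $1\le t\le r$. There are at most $m$ of them.

\subsection{Proof of Theorem \ref{thm:free}}

\emph{Proof of (i).} Let $X\in\{\pm1\}^p$ have independent entries and mean $x$, and put $\theta_j=\mathbb P(X=c_j)$. By multilinearity, $b_j(x)=\mathbb E\,b_j(X)$. Lemma \ref{lem:codes}(c) then gives
\[
-\mu'\le b_j(x)\le\min(1,\theta_j+\mu').
\]
Call $j$ \emph{active} if $b_j>2\mu'$, where $b_j$ is evaluated at $x$ for $j\le N$ and at $x'$ for $j>N$. Two distinct vectors $c_j$ and $c_l$ differ in at least $p/4$ entries, so $\theta_j\theta_l\le2^{-p/2}\le1/S\le\mu'^2$. Each half of the indices therefore contains at most one active index.

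If $j$ is inactive, then $|a_j-\eta|\le4\mu'+\delta\le\varepsilon\eta/2$. If $j$ is active, then $a_j$ is within $\delta$ of a convex combination of $g_{v^j}$ and $\eta$. In both cases,
\begin{equation}\label{eq:contrast}
1/(2\Gamma)\le a_j\le3 .
\end{equation}

Next we identify some elements of $Y_m$. At the interpolation points associated with $T_t$, we have $a_j=\bar a+\delta_iy_j$. Here $\bar a>0$ does not depend on $j$, the $p+1$ numbers $\delta_i=\delta i/(p(p+1))$ are distinct, and $y_j=c_j\cdot\mathbf 1_{T_t}$ takes at most $p+1$ values. The matrix $(1/(\bar a+\delta_iy))_{y,i}$, with rows indexed by these values, is a Cauchy matrix up to column scaling. It thus has full row rank, and $Y_m$ contains $\diag(f(y_j))$ for every function $f$. In particular it contains $I$ and $\diag(\chi_{T_t}(c_j))$. Hence it contains the diagonal matrices $G_l$ with entries
\[
(G_l)_{jj}=\frac1r\sum_t\chi_{T_t}(c_l)\chi_{T_t}(c_j).
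\]
These entries equal $1$ for $j=l$ and have modulus at most $\mu$ otherwise.

Given $\xi$, take $P=\eta^{-1}I+\sum_{l\text{ active}}\gamma_lG_l$, with $\gamma$ chosen so that $P_{jj}=1/a_j$ for active $j$. This is a linear system of order at most two, with unit diagonal and off-diagonal entries at most $1/2$ in modulus. Its right-hand side is bounded by $2\Gamma$, by \eqref{eq:Gamma} and \eqref{eq:contrast}. Hence $|\gamma_l|\le4\Gamma$. For inactive $j$ we obtain
\[
|1-P_{jj}a_j|\le\varepsilon/2+2\eta\cdot8\Gamma\mu=\varepsilon .
\]
This proves (i).

\medskip
\emph{Proof of (ii).} We first choose a member that is atypical for no value of the offline data. We then compare two columns of $PA$, one from each half.

For $j\le N<l$ and $z,z'\in\mathcal Z$, put $\xi(j,z,l,z')=(c_j,z,c_l,z',0)$. Let $Z$ be the set of these $N^216^q$ points. At such a point, $a_j=g_{v^j}(z)$ and $a_l=g_{v^l}(z')$. To account for the scale invariance of $\kappa$, introduce the normalized rule
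\[
\widetilde\Lambda(\widetilde\pi,\xi)=\frac{\Lambda(\pi,\xi)}{\gamma\cdot\Lambda(\pi,\xi)},\qquad\widetilde\pi=(\pi,\gamma),
\]
which has cost at most $4S$. Let $F(\widetilde\pi,j,l,z')\subset L^2(\mathcal Z)$ be spanned by the at most $S$ functions $z\mapsto\widetilde\Lambda_i(\widetilde\pi,\xi(j,z,l,z'))$. Call $v\in\mathcal V$ \emph{exceptional} for $(\widetilde\pi,j,l,z')$ if this space satisfies $\|\Pi_F\omega_v\|>\Gamma^{-2}$. By Lemma \ref{lem:pattern}(a), Markov's inequality and the choice of $k$, the fraction of exceptional $v$ is at most $\Gamma^4S(2k+1)^22^{-k}\le2^{-8}$.

Each $\widetilde\pi$ defines a \emph{table}, namely the set of exceptional tuples $(v,j,l,z')$. We count the possible tables. For a subfamily of the functions spanning $F$, let $G$ be its Gram determinant, and let $G'$ be the Gram determinant after appending $\omega_v$. If the subfamily is dependent, both vanish. Otherwise $G'/G$ is the squared distance from $\omega_v$ to its span. Thus $v$ is exceptional if and only if
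\[
G'<(\|\omega_v\|^2-\Gamma^{-4})\,G
\]
for some subfamily. The table is therefore determined by the signs of at most $2^SN^216^q$ polynomials of degree at most $2S+2$ in the outputs of $\widetilde\Lambda$ on $Z$. Since $q=O(S)$, Lemma \ref{lem:count} shows that there are at most $\exp(CS(S+\ln N))$ tables.

Now draw $v^1,\dots,v^n$ independently and uniformly. The collection of tables does not depend on this draw. For a fixed table and fixed $(l,z')$, the probability that $v^j$ is exceptional for at least $N/4$ indices $j\le N$ is at most $2^N2^{-8N/4}=2^{-N}$. The same argument applies with the two halves exchanged. When $C_0$ is large,
\[
2N4^q\exp\big(CS(S+\ln N)\big)\,2^{-N}<1 .
\]
We can therefore fix a member with the following property. For all $\widetilde\pi$, $l$ and $z'$, fewer than $N/4$ indices $j\le N$ have $v^j$ exceptional, and the same holds with the halves exchanged.

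For this member, let $P(\xi)$ satisfy \eqref{eq:gram}, and suppose that $\kappa(PA)\le\bar\kappa<\infty$ on $Z$. Set
\[
w_j(\xi)=\|P(\xi)e_j\|^2=\sum_i\Lambda_i(\pi,\xi)(W_i)_{jj},
\]
which is positive on $Z$. At $\xi(j,z,l,z')$, the ratio
\[
R=\frac{\|PAe_j\|^2}{\|PAe_l\|^2}=\frac{w_j\,g_{v^j}(z)^2}{w_l\,g_{v^l}(z')^2}
\]
lies in $[\bar\kappa^{-2},\bar\kappa^2]$. Fix $(l,z')$ and take $\gamma_i=(W_i)_{ll}$. For every $j\le N$, the function of $z$ given by $f=w_j/(\bar\kappa^2w_l\,g_{v^l}(z')^2)$ belongs to $F(\widetilde\pi,j,l,z')$ and satisfies $0\le fg_{v^j}^2\le1$. On $E_{v^j}$ we have $R=\bar\kappa^2\Gamma^{-2}f$. If $v^j$ is not exceptional, Lemma \ref{lem:pattern}(b) shows that the mean of $R$ on $E_{v^j}$ is at most $\vartheta/4$, where
\[
\vartheta=16k^4\bar\kappa^2/\Gamma^2 .
\]

Finally, choose $j\le N$ and $l>N$ independently and uniformly, and then $z\in E_{v^j}$ and $z'\in E_{v^l}$ independently and uniformly. Conditioning on $(l,z')$ and applying Markov's inequality gives $\mathbb P(R>\vartheta)<1/4+1/4$. Exchanging the halves gives $\mathbb P(1/R>\vartheta)<1/2$. Some outcome therefore has both $R\le\vartheta$ and $1/R\le\vartheta$. Hence $\vartheta\ge1$, that is,
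\begin{equation}\label{eq:final}
\bar\kappa\ge\Gamma/(4k^2).
\end{equation}
Together with \eqref{eq:Gamma}, this proves (ii). \qed

\begin{remark}
By \eqref{eq:contrast}, $\kappa(A(\xi))\le6\Gamma$. So \eqref{eq:final} says that online preconditioning improves the worst condition number of this family by a factor of at most $O(\ln^2S)$. Yet the best element of $Y_m$ reduces it to at most $(1+\varepsilon)/(1-\varepsilon)$.
\end{remark}

\begin{remark}
If $P(\xi)=\sum_i\Lambda_i(\pi,\xi)Q_i$ is symmetric positive definite, the lower bound also holds for the ratio of the extreme eigenvalues of $PA$. Indeed, the numbers $a_jP_{jj}$ are the diagonal entries of $A^{1/2}PA^{1/2}$, so they lie between these eigenvalues. It then suffices to apply the theorem to the diagonal part of $P$.
\end{remark}

\section{Conclusion}

We have determined, up to logarithms and in the stated ranges of $m$, $m_A$ and $S$, how much is lost when the coefficients of an interpolated inverse are selected online. The factor $\sqrt n$ between the Frobenius projection and the best residual in the operator norm can be replaced by $\sqrt{mm_A}$, and no online rule does substantially better. Within the span of the inverses, the optimal condition number cannot be approximated to any factor independent of $n$ at polynomial online cost. If other matrices may be stored and rectangular preconditioners are admitted, the optimal factor is again $\sqrt{mm_A}$, already for one-dimensional diffusion.

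These are worst-case statements about conditioning on all of $\R^n$. They do not bound iteration counts of Krylov methods, and they leave room for better results on the residuals of one reduced model, as pursued in \cite{BNP}. A gap also remains for square preconditioners outside $Y_m$. The lower bound of Theorem \ref{thm:free} applies to them, but the best upper bound we have is $mm_A\,\kappa^*(\xi)^2$, obtained from Theorem \ref{thm:upper} with the preconditioner $A(\xi)^T\widehat P(\xi)^T\widehat P(\xi)$.

\begin{thebibliography}{99}

\bibitem{Amsel} N.~Amsel, P.~Avi, T.~Chen, F.~Duman Keles, C.~Hegde, C.~Musco, C.~Musco and D.~Persson. Query efficient structured matrix learning. arXiv:2507.19290.

\bibitem{BNP} O.~Balabanov, A.~Nouy and A.~Pasco. Random sketching of operators with application to learning preconditioners. arXiv:2104.12177.

\bibitem{DG} C.~DiPaolo and W.~Gu. A randomized algorithm for preconditioner selection. arXiv:1908.00633.

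\bibitem{Fedorov} V.~V. Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.

\bibitem{HS} W.~G. van Harten and L.~Scarabosio. Preconditioning across parameter space for the parametric Helmholtz equation. arXiv:2504.00886.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem{LWW} Y.~Li, R.~Wang and D.~P. Woodruff. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543.

\bibitem{MY} P.~Mar\'echal and J.~J. Ye. Optimizing condition numbers. \emph{SIAM J. Optim.}, 20:935--947, 2009.

\bibitem{NN} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.}, 22:838--856, 1993.

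\bibitem{Pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23:339--358, 1998.

\bibitem{Sherstov} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40:1969--2000, 2011. arXiv:0906.4291.

\bibitem{Spalek} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516.

\bibitem{Valiant} L.~G. Valiant. Completeness classes in algebra. In \emph{Proc. 11th ACM Symposium on Theory of Computing}, pages 249--261, 1979.

\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem{WY} D.~P. Woodruff and T.~Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790.

\bibitem{ZN} O.~Zahm and A.~Nouy. Interpolation of inverse operators for preconditioning parameter-dependent equations. \emph{SIAM J. Sci. Comput.}, 38:A1044--A1074, 2016. arXiv:1504.07903.

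\end{thebibliography}

\end{document}
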